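# Volterra Filtering of Curve Images, One Curve at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why are the coefficients of August's high-noise Volterra filters so regular? These filters approximate the posterior mean of the curve indicator random field (CIRF) in Gaussian white noise, and their derivation by cumulants and diagrams occupies twenty pages. We give a short, self-contained proof for all orders at once, in the same model: a homogeneous finite Markov chain, with uniformly started curves of exponential length. At low density, the posterior mean at a site reduces to an average over one curve through that site. For a nearly self-avoiding chain, the quadratic part of the log-likelihood then merely shortens the curve, and the filters follow by multiplying geometric series. For sufficiently large noise we recover August's formulas and remainders, with two explicit error terms in place of his informal approximation. One measures self-intersection. The other measures how the response to the data depends on curve length. It cannot be omitted from the published quadratic and cubic filters, but it disappears if their kernel is computed with the shortened length.

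## 1 Introduction

How many curves must be considered in order to filter an image of many curves? August [3, Result 1] expanded the minimum mean squared error (MMSE) estimate $\tilde u$ of the CIRF in the inverse noise variance $\epsilon$ and the contour density $\eta$. For approximately self-avoiding curves he found explicit polynomial filters $\tilde u^{(k)}$ of degrees $k=1,2,3$ such that, approximately,

$$\tilde u=\tilde u^{(k)}+O(\eta\epsilon^{k+1}+\eta^2\epsilon).$$

We show that these filters can be derived from a single curve.

The only earlier derivation known to us is the twenty-page one in [2], which we know through its summary in [3]. It computes the joint cumulants of the field, passes through McCullagh's generalized cumulants, and sorts the resulting permutations by diagrams, neglecting certain loops. Our proof uses none of these tools. It needs one identity for local times, one second-moment estimate, and the removal of one curve from a Poisson collection. The work does not grow with $k$.

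A proof must also give a meaning to "approximately," which is not quantified in [3]. Our Result 1 is an inequality that holds for every homogeneous finite chain and every input once $\epsilon$ is below an explicit threshold. Besides August's two remainders, it has a term controlled by a self-avoidance defect $\rho$ and a term controlled by a length sensitivity $\delta$. Neither can be deleted (§5). In particular, small $\rho$ alone does not justify the published quadratic and cubic filters for all inputs. It does justify the linear filter, and it justifies the filters of every order after one parameter of the kernel is changed.

Our tools come from three sources. Removing a curve is Mecke's formula [7], or equivalently the size-biasing of a compound Poisson sum [1]. The identity for local times comes from the usual argument for Kac's moment formula [6]. The idea of trading self-intersections for a killing rate is familiar from the weakly self-avoiding walk, as is the "bubble" sum that measures our error; compare [5, §1.2]. We prove what we need of each. In vision, products of a forward and a backward field appear in stochastic completion fields [8] and in the nonlinear CIRF filter of August and Zucker [4].

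## 2 The Prior and Its Local Times

Let $R_t$ be a continuous-time Markov chain with rate matrix $L$ on a finite set $\mathcal I$ of sites. A *curve* is this chain run for an independent exponential time $T$ of mean $\lambda$. Its *local time* is the vector $A$ with entries $A_j=\int_0^T\mathbb 1\{R_t=j\}\,dt$.

**Definition 1.** *The CIRF $U$ is the sum of the local times of $\mathcal N$ independent, uniformly started curves, where $\mathcal N$ is an independent Poisson variable of mean $\bar{\mathcal N}$. Its density is $\eta:=\bar{\mathcal N}\lambda/|\mathcal I|$.*

Write $\mathbb E_i$ for expectation over a curve started at $i$. The Green's operator $G$ has entries $g_{ij}:=\mathbb E_iA_j$, and

$$G=\int_0^\infty e^{-t/\lambda}e^{tL}\,dt,\qquad G^2=\int_0^\infty t\,e^{-t/\lambda}e^{tL}\,dt=\lambda^2\frac{\partial G}{\partial\lambda}.\tag{1}$$

As in [3], the chain is spatially homogeneous. We use only two consequences of this. First, the uniform law is stationary. Hence the transpose $L^*$ is the rate matrix of the reversed chain, and $G\mathbf 1=G^*\mathbf 1=\lambda\mathbf 1$. Second, the numbers

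$$\gamma:=g_{ii},\qquad \zeta:=\gamma\lambda,\qquad \beta:=\sum_j g_{ij}g_{ji}$$

do not depend on $i$.

Let $h_{ij}$ be the probability that a curve from $i$ hits $j$. The strong Markov property gives $g_{ij}=h_{ij}\gamma$ and $g_{il}\ge h_{ij}g_{jl}$. Therefore

$$g_{ij}\le\gamma,\qquad g_{ij}g_{jl}\le\gamma g_{il},\qquad \beta\le\zeta.\tag{2}$$

**Definition 2.** *The self-avoidance defect of the chain is $\rho:=\beta/\zeta\in(0,1]$.*

Small $\rho$ expresses both descriptions of approximate self-avoidance in [3]. The bubble $\beta$ is the row sum of the componentwise product $G\odot G^*$, which is neglected there. Also, (1) gives $\rho=\partial\ln g_{ii}/\partial\ln\lambda$. So $\rho$ is small when lengthening a curve hardly increases the time it spends at its starting site, as in [3, Fig. 3].

All our moment calculations come from the following identity.

**Proposition 1.** *For every polynomial $\Phi$ on $\mathbb R^{\mathcal I}$,*

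$$\mathbb E_i\Phi(A)=\Phi(0)+\sum_j g_{ij}\,\mathbb E_j[\partial_j\Phi(A)].\tag{3}$$

*Proof.* Let $A^t$ be the local time accumulated during $[t,T]$. By the chain rule,

$$\Phi(A)-\Phi(0)=\int_0^T(\partial_{R_t}\Phi)(A^t)\,dt.$$

Given $t<T$ and $R_t=j$, the vector $A^t$ is distributed as the local time of a new curve from $j$. Now take expectations. Fubini's theorem applies because $T$ has all moments. ∎

Taking $\Phi(v)=v_jv_l$, and then $\Phi(v)=\langle c,v\rangle^p/p!$ with induction on $p$, gives Kac's formulas

$$\mathbb E_i[A_jA_l]=g_{ij}g_{jl}+g_{il}g_{lj},\qquad 
\frac{\mathbb E_i\langle c,A\rangle^p}{p!}=\big((G\operatorname{diag}c)^p\,\mathbf 1\big)_i.\tag{4}$$

Fix a readout site $r$. The *curve through $r$* has local time $V:=A+B$, where $A$ belongs to a curve started at $r$ and $B$ to an independent curve of the reversed chain, also started at $r$. Its length $S:=\langle\mathbf 1,V\rangle$ is a sum of two independent exponentials of mean $\lambda$.

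Self-avoidance enters only through the next estimate, which compares $\frac12\langle V,V\rangle$ with $\gamma S$. For a random variable $Z$ we write $\|Z\|_2:=(\mathbb EZ^2)^{1/2}$.

**Proposition 2.** *Let $D(v):=\frac12\langle v,v\rangle-\gamma\langle\mathbf 1,v\rangle$. Then $\mathbb ED(V)=\zeta\rho$ and $\|D(V)\|_2\le4\zeta\sqrt\rho$.*

*Proof.* We have $D(V)=D(A)+D(B)+\langle A,B\rangle$. Since $\partial_jD=v_j-\gamma$ and $\mathbb E_jA_j=\gamma$, identity (3) gives $\mathbb E_iD(A)=0$ for every $i$. The same holds for $B$, so $\mathbb ED(V)=\mathbb E\langle A,B\rangle=\beta=\zeta\rho$.

Apply (3) to $D^2$ and then to $v_jD$, using each time that $D(A)$ has mean zero. With (4) and (2), this gives

$$\begin{aligned}
\mathbb E_rD(A)^2&=2\sum_j g_{rj}\,\mathbb E_j[A_jD(A)]
=2\sum_{j,l}g_{rj}g_{jl}\,\mathbb E_l[A_j(A_l-\gamma)]\\
&=2\sum_{j,l}g_{rj}g_{jl}\,g_{lj}g_{jl}\le2\lambda\gamma\beta=2\zeta\beta.
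\end{aligned}$$

The same bound holds for $B$. By independence, $\|D(A)+D(B)\|_2^2\le4\zeta\beta$.

For the cross term, (4) and the symmetry between $j$ and $l$ give

$$\mathbb E\langle A,B\rangle^2=2\sum_{j,l}g_{rj}g_{jl}\,(g_{jr}g_{lj}+g_{lr}g_{jl})\le2\beta^2+2\zeta\beta\le4\zeta\beta.$$

In the second summand we used $g_{rj}g_{jl}\le\gamma g_{rl}$ and then $\sum_jg_{jl}=\lambda$. The triangle inequality now yields $\|D(V)\|_2\le4\sqrt{\zeta\beta}=4\zeta\sqrt\rho$. ∎

## 3 Estimating the CIRF with One Curve

### 3.1 The Posterior Mean

We observe a realization $m$ of $U$ plus independent Gaussian white noise of variance $\epsilon^{-1}$. The MMSE estimate is the posterior mean, which by Bayes' rule is

$$\tilde u_r=\frac{\mathbb E[U_rF(U)]}{\mathbb EF(U)},\qquad F(u):=\exp\big(\epsilon\langle m,u\rangle-\tfrac\epsilon2\langle u,u\rangle\big).$$

Here and below $m$ is fixed and expectations are taken under the prior. The function $F$ is positive and bounded.

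### 3.2 Removing a Curve

**Proposition 3.** *For every $\epsilon>0$,*

$$0\le\eta\,\mathbb EF(V)-\tilde u_r\le\eta\epsilon\,\mathbb E\big[F(V)\langle\tilde u,V\rangle\big].$$

*Proof.* Let $Y$ be the local time of one more uniformly started curve, independent of $U$. The curves are i.i.d. and $n\,\mathbb P\{\mathcal N=n\}=\bar{\mathcal N}\,\mathbb P\{\mathcal N=n-1\}$, so

$$\mathbb E[U_rF(U)]=\bar{\mathcal N}\,\mathbb E[Y_rF(U+Y)].$$

Write $Y_r=\int_0^T\mathbb 1\{R_s=r\}\,ds$ and $T=s+t$, and let $Y^{[0,s+t]}$ be the local time of the chain up to time $s+t$. For every measurable $\Phi\ge0$,

$$\mathbb E[Y_r\Phi(Y)]=\lambda\int_0^\infty\!\!\int_0^\infty\frac{e^{-s/\lambda}}{\lambda}\,\frac{e^{-t/\lambda}}{\lambda}\;\mathbb E\big[\mathbb 1\{R_s=r\}\,\Phi(Y^{[0,s+t]})\big]\,ds\,dt=\frac{\lambda}{|\mathcal I|}\,\mathbb E\Phi(V).$$

The last equality holds because $R_s=r$ has probability $1/|\mathcal I|$, and given this event the future and the reversed past are independent chains from $r$ with rate matrices $L$ and $L^*$. Consequently, with $V$ independent of $U$,

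$$\mathbb E[U_rF(U)]=\eta\,\mathbb EF(U+V)=\eta\,\mathbb E\big[F(U)F(V)e^{-\epsilon\langle U,V\rangle}\big].$$

Apply $0\le1-e^{-x}\le x$ with $x=\epsilon\langle U,V\rangle\ge0$, and divide by $\mathbb EF(U)$. ∎

## 4 Volterra Filters at High Noise

For a matrix $K$, define the following polynomials of degree $p$ in $m$:

$$P_p(K):=\sum_{a+b=p}\big((K\operatorname{diag}m)^a\,\mathbf 1\big)\odot\big((K^*\operatorname{diag}m)^b\,\mathbf 1\big).$$

Let $|m|:=(|m_i|)$, and suppose throughout this section that

$$\epsilon\mu\le\tfrac14,\qquad\text{where }\ \mu:=\max\Big\{\zeta,\ \max_i(G|m|)_i,\ \max_i(G^*|m|)_i\Big\}.\tag{5}$$

Put $X:=\langle m,V\rangle=\langle m,A\rangle+\langle m,B\rangle$. The binomial theorem and (4), applied to $m$ and to $|m|$, give

$$\frac{\mathbb EX^p}{p!}=P_p(G)_r,\qquad\frac{\mathbb E|X|^p}{p!}\le(p+1)\mu^p.\tag{6}$$

In particular $\mathbb Ee^{2\epsilon X}\le\sum_p(p+1)2^{-p}=4$, so $\|F(V)\|_2\le\|e^{\epsilon X}\|_2\le2$. The derivation now has four steps.

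*Keep one curve.* Proposition 3 gives $\tilde u_i\le2\eta$ at every site, so $\langle\tilde u,V\rangle\le2\eta S$. Since $\|S\|_2=\sqrt6\,\lambda$, the same proposition and the Cauchy–Schwarz inequality give

$$|\tilde u_r-\eta\,\mathbb EF(V)|\le10\lambda\eta^2\epsilon.\tag{7}$$

*Replace the quadratic term by the length.* The function $e^{-x}$ is 1-Lipschitz on $x\ge0$. By Proposition 2,

$$\big|\mathbb EF(V)-\mathbb Ee^{\epsilon X-\epsilon\gamma S}\big|\le\epsilon\,\mathbb E\big[e^{\epsilon X}|D(V)|\big]\le8\epsilon\zeta\sqrt\rho.\tag{8}$$

*Absorb the length penalty.* Let $\hat G$ be the Green's operator for the shorter mean length $\hat\lambda:=\lambda/(1+\epsilon\zeta)$. By (1), $0\le\hat G\le G$ entrywise, so (6) also holds for the shorter curves, with $\hat G$ in place of $G$ and the same $\mu$. Apply the identity

$$\lambda^{-1}e^{-t/\lambda}\,e^{-\epsilon\gamma t}=(1+\epsilon\zeta)^{-1}\,\hat\lambda^{-1}e^{-t/\hat\lambda}$$

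to the length of each half of the curve, and expand $e^{\epsilon X}$. The outcome is

$$\mathbb Ee^{\epsilon X-\epsilon\gamma S}=\frac1{(1+\epsilon\zeta)^2}\sum_{p\ge0}\epsilon^pP_p(\hat G)_r.\tag{9}$$

August's coefficients $1,-2,3,-4$ are those of $(1+x)^{-2}$. Accordingly, define the filter of order $k$ with kernel $K$ by

$$\tilde u^{(k)}(K):=\eta\sum_{p+q\le k}(q+1)(-\epsilon\zeta)^q\,\epsilon^pP_p(K).\tag{10}$$

For $p+q>k$ we have $(\epsilon\mu)^{p+q}\le2^{-p-q}(2\epsilon\mu)^{k+1}$. Summing the omitted terms of (9) therefore gives

$$\big|\eta\,\mathbb Ee^{\epsilon X-\epsilon\gamma S}-\tilde u^{(k)}(\hat G)_r\big|\le\eta\sum_{p+q>k}(p+1)(q+1)(\epsilon\mu)^{p+q}\le16\eta(2\epsilon\mu)^{k+1}.\tag{11}$$

*Restore the original kernel.* Let $\Omega$ consist of $r$ and the support of $m$, and define the *length sensitivity*

$$\delta:=\lambda^{-1}\max_{i\in\Omega}\ \max\big\{(G^2|m|)_i,\ ((G^*)^2|m|)_i\big\}\le\mu.\tag{12}$$

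By (1), this is the largest derivative with respect to $\ln\lambda$ of $G|m|$ or $G^*|m|$ on $\Omega$. Thus $\rho$ concerns late visits to the starting site, while $\delta$ concerns late visits to the data.

Formula (1) and $1-e^{-\epsilon\gamma t}\le\epsilon\gamma t$ give $0\le G-\hat G\le\epsilon\gamma G^2$. Regard $G\operatorname{diag}m$ and $\hat G\operatorname{diag}m$ as operators on $\mathbb R^\Omega$ with the maximum norm. Each has norm at most $\mu$, and their difference has norm at most $\epsilon\zeta\delta$. The same is true with $G^*$ and $\hat G^*$. Replacing the $p$ factors one at a time in each of the $p+1$ terms of $P_p$, we get

$$|P_p(G)_r-P_p(\hat G)_r|\le p(p+1)\mu^{p-1}\epsilon\zeta\delta.$$

Summing over $p$ and $q$ in (10) gives

$$\big|\tilde u^{(k)}(G)_r-\tilde u^{(k)}(\hat G)_r\big|\le\frac{2\eta\epsilon^2\zeta\delta}{(1-\epsilon\zeta)^2(1-\epsilon\mu)^3}\le9\eta\epsilon^2\zeta\delta.\tag{13}$$

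Adding (7), (8), (11) and (13) proves the following result.

**Result 1 (High-Noise Volterra Filters with Error Bounds).** *Let $U$ be the CIRF of a homogeneous finite chain, and let $\tilde u$ be its MMSE estimate from a measurement $m$ in Gaussian white noise of variance $\epsilon^{-1}$. Suppose that $\epsilon\mu\le1/4$, as in (5). Then for every order $k\ge1$ and every site $r$, with $\delta$ as in (12),*

$$\big|\tilde u_r-\tilde u^{(k)}(G)_r\big|\le\underbrace{16\eta(2\epsilon\mu)^{k+1}+10\lambda\eta^2\epsilon}_{O(\eta\epsilon^{k+1}+\eta^2\epsilon)}+\,8\eta\epsilon\zeta\sqrt\rho+9\eta\epsilon^2\zeta\delta.\tag{14}$$

*For $\tilde u^{(k)}(\hat G)$ the same bound holds without the last term. The first three filters $\tilde u^{(k)}=\tilde u^{(k)}(G)$ are exactly those of [3, Result 1]:*

*Linear filter:*
$$\tilde u^{(1)}=\eta\{1-2\epsilon\zeta+\epsilon P_1\}.$$

*Quadratic filter:*
$$\tilde u^{(2)}=\eta\{1-2\epsilon\zeta+3\epsilon^2\zeta^2+\epsilon(1-2\epsilon\zeta)P_1+\epsilon^2P_2\}.$$

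*Cubic filter:*
$$\begin{aligned}\tilde u^{(3)}=\eta\{&1-2\epsilon\zeta+3\epsilon^2\zeta^2-4\epsilon^3\zeta^3+\epsilon(1-2\epsilon\zeta+3\epsilon^2\zeta^2)P_1\\&+\epsilon^2(1-2\epsilon\zeta)P_2+\epsilon^3P_3\}.\end{aligned}$$

*Here, with $\Delta:=\operatorname{diag}m$,*

$$\begin{aligned}
P_1&=Gm+G^*m,\\
P_2&=G\Delta Gm+Gm\odot G^*m+G^*\Delta G^*m,\\
P_3&=G\Delta G\Delta Gm+(G\Delta Gm)\odot G^*m+Gm\odot(G^*\Delta G^*m)+G^*\Delta G^*\Delta G^*m.
\end{aligned}$$

The last two terms of (14) bound the approximation left unquantified in [3]. The numerical constants are absolute, so these terms vanish relative to $\eta$ along any family of models and inputs satisfying (5) in which $\rho$ and $\epsilon\delta$ tend to zero. For $k=1$ the last term is already $O(\eta\epsilon^2)$.

The filter of order $k$ needs $2k$ applications of the kernel or its transpose. Using $\hat G$ changes only the mean length, so the implementation in [3] applies to it as well.

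## 5 Examples

We first check that a self-avoidance error is always present. Fix the chain and $m$. Then $F(V)=e^{\epsilon W}$, where $W=X-\gamma S-D(V)$ is bounded above and has all moments. By (6) and Proposition 2, $\mathbb EW=P_1(G)_r-2\zeta-\zeta\rho$. Taylor's theorem and (7) give

$$\tilde u_r-\tilde u^{(1)}_r=-\eta\epsilon\zeta\rho+O(\eta\epsilon^2+\eta^2\epsilon).$$

Since $\rho>0$, every rigorous version of the expansion must allow an additional error of first order in $\epsilon$.

Next we consider straight lines, the basic example of self-avoidance in [3]. Let $\lambda\ge2$ be an integer, let $\mathcal I$ be a cycle of $n=\lambda^3$ sites, and let the chain step forward at rate $\lambda-\lambda^{-1}$. A visit has mean duration $1/\lambda$, and the curve survives it with probability $s=1-\lambda^{-2}$. For $0\le j<n$ it follows that

$$g_{0j}=\gamma s^j,\qquad\gamma=\frac1{\lambda(1-s^n)},\qquad(G^2)_{0j}=\gamma^2s^j\big(j+1+(n-j-1)s^n\big).$$

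Take $\eta=\lambda^{-2}$, fix $\epsilon<1/4$, and let $\lambda\to\infty$. Because $s^n\le e^{-\lambda}$, we have $\zeta\to1$ and $\rho\sim\lambda^{-2}$. Also $\lambda\eta\to0$.

*Localized data.* Let $m$ be the indicator of an arc of $\lambda$ sites containing $r$. Then $\mu=\zeta$. The entries of $G^2$ between sites of the arc are $O(1/\lambda)$, so $\delta=O(1/\lambda)$. Result 1 gives

$$\limsup_{\lambda\to\infty}\ \eta^{-1}\big|\tilde u_r-\tilde u^{(k)}_r\big|\le16(2\epsilon)^{k+1}.$$

In this limit the published filters have the published accuracy. The limit is not degenerate, since $\zeta$ and $P_1(G)_r$ both tend to 1.

*Constant data.* Let $m=\gamma\mathbf 1$, so that $\mu=\delta=\zeta$. Now $X=\gamma S$, and (7) and (8) give $\tilde u_r/\eta\to1$. On the other hand, $P_p(G)=(p+1)\zeta^p\mathbf 1$, so

$$\tilde u^{(2)}_r/\eta=\tilde u^{(3)}_r/\eta=1+2\epsilon^2\zeta^2\to1+2\epsilon^2.$$

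A discrepancy of order $\epsilon^2$ survives although $\rho$ and $\lambda\eta$ tend to zero. Hence the last term of (14) cannot be dropped for $k=2$ or $3$. The filters with kernel $\hat G$ are free of this error.

## 6 Conclusion

For a homogeneous finite chain at high noise, the posterior mean of the CIRF is $\eta(1+\epsilon\zeta)^{-2}$ times the product of a forward and a backward geometric series with kernel $\hat G$, up to explicit errors from density and self-intersection. Truncating this product gives Volterra filters of every order. Replacing $\hat G$ by $G$ gives August's linear, quadratic and cubic filters, at an additional cost controlled by the length sensitivity.

## References

1. R. Arratia, L. Goldstein, and F. Kochman. Size bias for one and all. *Probability Surveys*, 16:1–61, 2019. arXiv:1308.2729.
2. J. August. *The Curve Indicator Random Field*. PhD thesis, Yale University, 2001.
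3. J. August. Volterra filtering of noisy images of curves. In *European Conference on Computer Vision*, 2002.
4. J. August and S. W. Zucker. Sketches with curvature: The curve indicator random field and Markov processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(4):387–400, 2003.
5. R. Bauerschmidt, D. C. Brydges, and G. Slade. Logarithmic correction for the susceptibility of the 4-dimensional weakly self-avoiding walk: a renormalisation group analysis. *Communications in Mathematical Physics*, 337:817–877, 2015. arXiv:1403.7422.
6. P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79:117–134, 1999.
7. J. Mecke. Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:36–58, 1967.
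8. L. Williams and D. Jacobs. Stochastic completion fields: A neural model of illusory contour shape and salience. *Neural Computation*, 9(4):837–858, 1997.
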